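\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Went}{W_{\sigma^2}}
\DeclareMathOperator*{\argmin}{argmin}

\title{One EM step turns likelihood into entropic transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rigollet and Weed that maximum-likelihood Gaussian deconvolution is a projection in entropic optimal transport. The proof consists of one explicit coupling and two applications of the inequality $\log t\le t-1$. It covers every class closed under domination and assumes neither moments nor the existence of an optimizer.
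\end{abstract}

\section{Introduction}

The entropic penalty owes its popularity in optimal transport to the fast algorithms it makes possible~\cite{Cut13}. Rigollet and Weed~\cite{RW18} found that it also has a statistical meaning: when data are observed with Gaussian noise, projecting their empirical measure onto a class closed under domination yields the maximum-likelihood estimator. Their proof passes through a third optimization problem. The Gibbs variational principle expresses the likelihood as a relaxed transport problem with one free marginal, a decomposition lemma for the Kullback--Leibler divergence isolates the contribution of that marginal, and the relaxed problem is then compared with the constrained one. Vayer and Lasalle~\cite{VL25} give a concise version of this argument for finite mixtures. For the class of all probability measures, Yang, Eckstein, Nutz and Mandt~\cite[Section~2]{YENM23} use the same relaxed problem, which they evaluate by a lemma of Csisz\'ar~\cite{Csi74}. A textbook account of the result appears in~\cite[Section~6.4]{CNR24}.

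In this note, we compare the two objectives directly. After a normalization, the transport cost of a measure $P$ is at least the negative log-likelihood of $P$, which is in turn at least the transport cost of an explicit reweighting of $P$. Each bound is a one-line consequence of a single formula, and together they prove the theorem. No relaxed problem is introduced, and we need no variational principle, decomposition lemma, disintegration or duality.

\section{Entropic transport}

For probability measures $\mu,\nu$ on $\R^d$, let $\cM(\mu,\nu)$ be the set of their couplings. The mutual information of $\gamma\in\cM(\mu,\nu)$ is $I(\gamma):=\iint g\log g\dd\mu\dd\nu$ if $\gamma$ has a density $g$ with respect to $\mu\otimes\nu$, and $I(\gamma):=\infty$ otherwise. As usual, $0\log 0=0$. We fix $\sigma>0$ throughout.

\begin{defin}
The \emph{entropic transport cost} between $\mu$ and $\nu$ is
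\[
\Went(\mu,\nu):=\inf_{\gamma\in\cM(\mu,\nu)}\Big\{\int\frac12\|x-y\|^2\dd\gamma(x,y)+\sigma^2I(\gamma)\Big\}\in[0,\infty].
\]
\end{defin}

Only couplings with a density can have finite cost. The infimum may therefore be taken over the set $\cG(\mu,\nu)$ of such densities, that is, over measurable functions $g\ge0$ satisfying
\[
\int g(x,y)\dd\nu(y)=1\quad\text{for $\mu$-a.e. }x,
\qquad
\int g(x,y)\dd\mu(x)=1\quad\text{for $\nu$-a.e. }y.
\]

\section{Gaussian deconvolution}

Let $\varphi_\sigma(z):=(2\pi\sigma^2)^{-d/2}e^{-\|z\|^2/(2\sigma^2)}$. If $X\sim P$ and $Z\sim\mathcal N(0,\sigma^2I_d)$ are independent, then $X+Z$ has the positive, bounded density
\[
(\varphi_\sigma\star P)(y):=\int\varphi_\sigma(y-x)\dd P(x).
\]
Deconvolution is the task of estimating $P$ from independent observations $y_1,\dots,y_n$ of $X+Z$. Below, these are arbitrary points of $\R^d$, not necessarily distinct, and $U:=\frac1n\sum_{i=1}^n\delta_{y_i}$ is their empirical measure. A \emph{maximum-likelihood estimator} over a class $\cP$ is a minimizer over $\cP$ of
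\[
L(P):=-\frac1n\sum_{i=1}^n\log(\varphi_\sigma\star P)(y_i)=-\int\log(\varphi_\sigma\star P)\dd U .
\]

A classical way to decrease $L$ is to replace $P$ by the average $P'$ of the $n$ posterior laws of $X$ given $X+Z=y_i$. This is the EM update for a mixing distribution~\cite{DLR77,Lai78}, and also one step of Blahut's rate-distortion algorithm~\cite{Bla72}. It is the reweighting used in the next section. We also borrow, from the standard analysis of these algorithms~\cite{Bla72,CT84}, the idea of placing a second objective between $L(P')$ and $L(P)$.

\section{One EM step turns likelihood into entropic transport}

\begin{defin}[\cite{RW18}]
We call a class $\cP$ of probability measures on $\R^d$ \emph{closed under domination} if, along with each of its members $P$, it contains every probability measure $Q\ll P$.
\end{defin}

\begin{thm}[Rigollet and Weed]\label{thm:main}
If $\cP$ is closed under domination, then
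\[
\argmin_{P\in\cP}L(P)=\argmin_{P\in\cP}\Went(P,U).
\]
\end{thm}

This is an equality of sets. In particular, if either problem has a solution, then so does the other. The standing assumption of finite second moments made in~\cite{RW18} is not needed.

The first of the two bounds in the proof, inequality~\eqref{eq:lower}, is contained in~\cite{RW18}. It is also derived from a variational formula in~\cite[Proposition~1]{MNVN20} and from duality in~\cite[Section~2]{Men26}, where dual potentials are further used to relate the transport cost to the likelihood of a reweighted finite mixture. The second bound uses the coupling formed by the posterior laws. Lei, Hassani and Saeedi Bidokhti~\cite{LHS23} consider this coupling at an optimizer of the rate-distortion problem, and identify it through the optimality conditions of both problems. We simply compute its cost, at an arbitrary $P$.

\begin{proof}
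Our only tool is the inequality
\begin{equation}\label{eq:log}
a\log\frac ab\ge a-b\qquad(a\ge0,\ b>0),
\end{equation}
which is strict unless $a=b$. It is trivial for $a=0$, and otherwise it is $\log t\le t-1$ at $t=b/a$.

By the formula for $\varphi_\sigma$, minimizing $\Went(\cdot,U)$ is the same as minimizing
\[
S(Q):=\frac{\Went(Q,U)}{\sigma^2}+\frac d2\log(2\pi\sigma^2)
=\inf_{g\in\cG(Q,U)}\iint g(x,y)\log\frac{g(x,y)}{\varphi_\sigma(y-x)}\dd Q(x)\dd U(y).
\]
Fix $P\in\cP$. For $x\in\R^d$ and $y\in\{y_1,\dots,y_n\}$, put
\[
r(x,y):=\frac{\varphi_\sigma(y-x)}{(\varphi_\sigma\star P)(y)},
\qquad
h(x):=\int r(x,y)\dd U(y),
\qquad
\mathrm dP':=h\dd P .
\]
The functions $r$ and $h$ are positive and bounded, and $\int r(x,y)\dd P(x)=1$ for each $y$. Hence $P'$ is a probability measure, and $P'\in\cP$ because $P'\ll P$. Since every coupling of $Q$ and $U$ integrates $\log(\varphi_\sigma\star P)(y)$ to the finite number $-L(P)$, we have for any $Q$
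\begin{equation}\label{eq:diff}
S(Q)-L(P)=\inf_{g\in\cG(Q,U)}\iint g\log\frac gr\dd Q\dd U .
\end{equation}

Take $Q=P$. By~\eqref{eq:log}, each integral in~\eqref{eq:diff} is at least $\iint(g-r)\dd P\dd U=1-1=0$, so
\begin{equation}\label{eq:lower}
L(P)\le S(P).
\end{equation}

Take $Q=P'$. The function $g=r/h$ belongs to $\cG(P',U)$, because $\int g\dd U=1$ and $\int g\dd P'=\int r\dd P=1$. As $g/r=1/h$, its integral in~\eqref{eq:diff} equals $-\int h\log h\dd P$. By~\eqref{eq:log}, this is at most $\int(1-h)\dd P=0$, with equality only if $h=1$ $P$-almost everywhere. Thus
\begin{equation}\label{eq:upper}
S(P')\le L(P),\qquad\text{strictly unless }P'=P.
\end{equation}

These two bounds hold for every member of $\cP$. If $P$ minimizes $S$ over $\cP$, then
\[
L(P)\le S(P)\le S(Q')\le L(Q)\qquad\text{for all }Q\in\cP,
\]
so $P$ minimizes $L$. Conversely, if $P$ minimizes $L$ over $\cP$, then $L(P)\le L(P')\le S(P')$, which forces $P'=P$ by~\eqref{eq:upper}. Therefore
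\[
S(P)=S(P')\le L(P)\le L(Q)\le S(Q)\qquad\text{for all }Q\in\cP,
\]
so $P$ minimizes $S$.
\end{proof}

\section{Extensions}

\subsection{Classes stable under the EM step}

Some hypothesis on $\cP$ is necessary, as an example in~\cite[Section~5.1]{RW18} shows. The proof above used closure under domination only to ensure that $P'\in\cP$. It therefore establishes the following statement, in which the equality of infima is immediate from~\eqref{eq:lower} and~\eqref{eq:upper}.

\begin{prop}
If $P'\in\cP$ for every $P\in\cP$, then $L$ and $S$ have the same infimum and the same minimizers over $\cP$.
\end{prop}

Since $h$ is bounded, this covers classes that are closed under domination only within the measures of finite second moment. Since $h$ is a positive linear combination of Gaussian densities, it also covers the measures supported on exactly $k\ge2$ points, the measures with a smooth positive density, and the class of all finite mixtures of nondegenerate Gaussians. None of the last three classes is closed under domination.

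\subsection{Other noise densities}

Rigollet and Weed also state a version of their theorem for a general noise density $f:\R^d\to[0,\infty)$, under an integrability condition on $\log f$~\cite[Section~5.2]{RW18}. Our argument extends to this setting and allows $f$ to vanish. Define
\[
L_f(P):=-\int\log(f\star P)\dd U,
\qquad
W_f(P,U):=\inf_{\gamma\in\cM(P,U)}\Big\{-\int\log f(y-x)\dd\gamma(x,y)+I(\gamma)\Big\}.
\]

\begin{prop}\label{prop:noise}
Suppose that $\cP$ is closed under domination and that $(f\star P)(y_i)<\infty$ for all $P\in\cP$ and all $i$. Then $L_f$ and $W_f(\cdot,U)$ have the same minimizers over $\cP$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:int} below, $W_f(\cdot,U)$ is well defined on $\cP$. It suffices to verify~\eqref{eq:lower} and~\eqref{eq:upper} with $L=L_f$ and $S=W_f(\cdot,U)$. If $(f\star P)(y_i)=0$ for some $i$, the same lemma gives $L(P)=S(P)=\infty$, and both bounds hold with $P':=P$.

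Otherwise, define $r$, $h$ and $P'$ as before, with $f$ in place of $\varphi_\sigma$. With the conventions $0\log(0/0)=0$ and $a\log(a/0)=\infty$ for $a>0$, the relations~\eqref{eq:log} and~\eqref{eq:diff} remain valid, and~\eqref{eq:lower} follows. For~\eqref{eq:upper}, take $g=r/h$ where $h>0$, and $g=1$ on the $P'$-null set where $h=0$. On that set $r(x,y_i)=0$ for every $i$, so we still have $gh=r$, and the computation is unchanged.
\end{proof}

\section{An additional lemma}

The following fact is used only for Proposition~\ref{prop:noise}.

\begin{lemma}\label{lem:int}
Suppose that $(f\star P)(y_i)<\infty$ for all $i$, and let $\gamma\in\cM(P,U)$. Then $-\int\log f(y-x)\dd\gamma(x,y)$ is well defined in $(-\infty,\infty]$. It equals $\infty$ if $(f\star P)(y_i)=0$ for some $i$.
\end{lemma}

\begin{proof}
The positive part of $\log f(y-x)$ is $\gamma$-almost everywhere at most $\sum_if(y_i-x)$, whose integral is $\sum_i(f\star P)(y_i)<\infty$. If $(f\star P)(y_i)=0$, then $f(y_i-x)=0$ for $P$-almost every $x$. Hence $\log f(y-x)=-\infty$ at $\gamma$-almost every point of $\R^d\times\{y_i\}$, a set of mass at least $1/n$.
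\end{proof}

\end{document}
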